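\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\uno}{\mathbb{I}}

\begin{document}

\title{Exact representation of homogeneous normalized completely random measures as mixtures of Dirichlet processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper asks which homogeneous normalized completely random measures are exactly Dirichlet processes with a random parameter. When the total mass is self-decomposable, with L\'evy density $\rho$, we prove that this happens if and only if $s\rho(s)=\kappa+O(s)$ at the origin for a finite $\kappa$. The prior is then a Dirichlet process updated by a finite random sample. We characterize all the species sampling priors of this last form, and all the homogeneous completely random measures with a L\'evy density that are mixtures of gamma processes. For normalized measures in general we give a sufficient condition, and show that no criterion can depend on the small jumps alone.

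We also prove that the random parameter can have bounded total mass only if the prior is the Dirichlet process itself. The normalized Bessel random measure, which suggested the question, has an explicit representation, and we show that its total mass is the smallest possible.

\vskip6pt
\noindent{\bf Keywords}: Bayesian nonparametrics
\textbullet~ normalized completely random measure
\textbullet~ mixture of Dirichlet processes
\textbullet~ gamma process
\textbullet~ normalized Bessel random measure
\end{abstract}

\section{Introduction}

There are two classical ways of going beyond the Dirichlet process of Ferguson (1973). The first makes its parameter random, and yields the mixtures of Dirichlet processes of Antoniak (1974). The second replaces the gamma process in its construction with another completely random measure (Kingman, 1975; Regazzini et al., 2003). Priors of the first kind keep conjugacy and the P\'olya urn, conditionally on the parameter. Priors of the second kind are usually handled by specific algorithms or by truncation.

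Argiento, Bianchini and Guglielmi (2015) illustrated their truncation method on a new prior of the second kind, the normalized Bessel random measure. They expanded its L\'evy density as that of a gamma process plus a series of finite terms, each proportional to a gamma density. All the terms have the same rate parameter, and it follows that their prior is also of the first kind: it is a Dirichlet process whose parameter carries a Poisson number of random atoms. In this work we ask how exceptional this is. \emph{Which normalized completely random measures are mixtures of Dirichlet processes?}

Other intersections of this class are well understood. Its only conjugate homogeneous member is the Dirichlet process (James et al., 2006), and its Gibbs-type members are the normalized generalized gamma processes (Lijoi et al., 2008; Cerquetti, 2007). For the present question we know of approximations and examples only. Mixtures of Dirichlet processes are weakly dense among all priors (Dalal, 1978; Dalal and Hall, 1980), so the issue is exact equality. Examples come from subordination: a gamma process whose shape is a completely random measure is again completely random. The closest work is Catalano and Del Sole (2025), who use this fact to identify a hierarchical Dirichlet process (Teh et al., 2006), under a suitable gamma prior on its concentration, as a normalized completely random measure. We are not aware of any converse.

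Our results are the following. In Section~\ref{sec:tilt} we show that mixtures of Dirichlet processes are stable under lower semicontinuous tilting, and characterize the species sampling priors that are Dirichlet processes updated by a finite random sample. Section~\ref{sec:gamma} proves the converse to subordination: a homogeneous completely random measure is a mixture of gamma processes if and only if its L\'evy density is lower semicontinuous and it is a subordinated gamma process plus finitely many jumps. Section~\ref{sec:norm} deals with normalized measures. Here many examples do not come from mixtures of gamma processes at all. We obtain a necessary and sufficient condition for a class containing all the self-decomposable cases (Proposition~\ref{prop:main}), and show that outside this class the answer can depend on the large jumps. Section~\ref{sec:bounded} proves that bounded concentration characterizes the Dirichlet process. Section~\ref{sec:bessel} returns to the Bessel measure. Notation is set in Section~\ref{sec:prel}, and Section~\ref{sec:last} states what remains open.

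\section{Preliminaries on normalized completely random measures and mixtures of Dirichlet processes}
\label{sec:prel}

Let $P_0$ be a non-atomic probability on a Borel set $\Theta\subset\mathbb R^d$, and let $\rho\ge0$ be a measurable function with
\[
\int_0^{\infty}\min\{1,s\}\rho(s)ds<\infty,\qquad \int_0^{\infty}\rho(s)ds=\infty .
\]
Let $\{J_j\}$ be a Poisson process with intensity $\rho$ and, independently, let the $\tau_j$ be iid from $P_0$. We put
\[
\mu=\sum_jJ_j\delta_{\tau_j},\qquad T=\mu(\Theta),\qquad P=\mu/T,\qquad h(s)=s\rho(s),
\]
and write $\mu\sim\mathrm{CRM}(\rho)$ and $P\sim\mathrm{NormCRM}(\rho)$. The mass parameter is absorbed into $\rho$. The law of $T$ has support $[0,\infty)$, and it is self-decomposable exactly when $h$ has a nonincreasing version (Sato, 1999, Theorem~24.10 and Corollary~15.11). If $\rho_0>0$ and $\int|\rho-\rho_0|<\infty$, the density of $\mathrm{CRM}(\rho)$ with respect to $\mathrm{CRM}(\rho_0)$ is the usual Poisson likelihood ratio
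\begin{equation}\label{eq:lr}
\e^{-\int(\rho-\rho_0)}\prod_j\frac{\rho(J_j)}{\rho_0(J_j)} .
\end{equation}

For a finite nonzero measure $\alpha$ on $\Theta$, let $|\alpha|$ be its total mass, $a_0$ the mass of its non-atomic part, and $a_1,a_2,\dots$ the masses of its atoms. We denote by $\Ga(\alpha,b)$ the gamma process with shape $\alpha$ and rate $b$. Its jumps consist of a Poisson process with intensity $a_0s^{-1}\e^{-bs}$ and of independent $gamma(a_j,b)$ variables, $j\ge1$. Its total mass is $gamma(|\alpha|,b)$ and is independent of its normalization, which is the Dirichlet process $\DP(\alpha)$.

A random probability is a \emph{mixture of Dirichlet processes} (MDP) if its law is obtained by drawing a random finite nonzero measure $\alpha$, and then drawing from $\DP(\alpha)$. No kernel is involved. We say that the mixture is of \emph{urn type} if one can take
\begin{equation}\label{eq:urn}
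\alpha=\kappa P_0+\sum_{i=1}^N\delta_{Z_i},
\end{equation}
where $\kappa>0$ is a constant and $(Z_1,\dots,Z_N)$ is a random sequence of random finite length. A sample from such a prior is a Blackwell--MacQueen urn started from a hidden finite sample. Likewise, a \emph{mixture of gamma processes} is drawn from $\Ga(\alpha,\beta)$ with $(\alpha,\beta)$ random.

Finally, for $b>0$ and a finite measure $m$ on $[0,1]$, let
\[
\varphi_{m,b}(s)=\e^{-bs}\int_{[0,1]}s^{a-1}m(da).
\]
These are L\'evy densities of subordinated gamma processes (Sato, 1999, Theorem~30.1). Precisely, assume $\int\varphi_{m,b}=\infty$, and let $\alpha$ be the sum of $m(\{0\})P_0$ and a completely random measure with intensity $\Gamma(a)b^{-a}m(da)P_0(d\tau)$ on $(0,1]\times\Theta$. Then $\alpha$ is finite and nonzero, and
\begin{equation}\label{eq:sub}
\mu|\alpha\sim\Ga(\alpha,b)\quad\text{implies}\quad\mu\sim\mathrm{CRM}(\varphi_{m,b}).
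\end{equation}
Indeed, the Laplace functionals agree, since $\int_0^\infty(1-\e^{-us})s^{a-1}\e^{-bs}ds$ equals $\log(1+u/b)$ for $a=0$ and $\Gamma(a)b^{-a}\{1-(1+u/b)^{-a}\}$ for $a>0$.

\section{Tilting a mixture of Dirichlet processes}
\label{sec:tilt}

Let $\nabla$ be the set of sequences $p_1\ge p_2\ge\dots\ge0$ with $\sum p_j\le1$. Since $p_j\le1/j$, the supremum metric on $\nabla$ gives the product topology, and $\nabla$ is compact. Let $\nabla^\circ$ be the subset where all $p_j>0$ and $\sum p_j=1$. The Poisson--Dirichlet law $\PD(\kappa)$ on $\nabla^\circ$ is the law of the ranked weights of $\DP(\kappa P_0)$.

Under $\Prob_p$, let $\Pi_n$ be the partition generated by the ties in a sample of size $n$ from a probability with atom masses $p$. The functions $q_\pi(p)=\Prob_p(\Pi_n=\pi)$ are continuous on $\nabla$ (Kingman, 1978; see also the Appendix). We abbreviate lower semicontinuous to lsc, and allow the value $+\infty$.

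The first step turns uniform approximations into exact positive series. The device is borrowed from Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005).

\begin{proposition}\label{prop:series}
(a) Let $F$ be lsc on $(0,\infty)\times\nabla^\circ$, and bounded below by a positive constant on $I\times\nabla^\circ$ for each compact $I$. Then there are integers $n_i$ and measurable functions $g_i\ge0$ such that $F(c,p)=\sum_i\E_p\,g_i(c,\Pi_{n_i})$.

(b) Let $F$ be lsc on $(0,\infty)$ with $\inf F>0$. Then $F(s)=\sum_ic_is^{n_i}\e^{-u_is}$ for some $c_i,u_i>0$ and integers $n_i\ge0$.
\end{proposition}

\begin{proof}
Let $(K,d)$ be a compact metric space. Let $\mathcal C$ be a family of continuous functions whose uniform closure contains all the strictly positive continuous functions on $K$. We claim that any lsc function $F$ on a set $S\subset K$, with $\inf F>0$, is on $S$ the sum of a series with terms in $\mathcal C$.

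The functions
\[
f_i(x)=(1-2^{-i})\inf_{y\in S}\bigl[\min\{F(y),i\}+i\,d(x,y)\bigr],\qquad i\ge1,
\]
are continuous on $K$, satisfy $0<f_i<f_{i+1}$, and converge to $F$ on $S$. Suppose that $\psi_1,\dots,\psi_{i-1}\in\mathcal C$ have sum smaller than $f_i$. Choose $\psi_i\in\mathcal C$ so close to the positive function $(f_i+f_{i+1})/2-\sum_{l<i}\psi_l$ that $f_i<\sum_{l\le i}\psi_l<f_{i+1}$. The claim follows by induction.

For (a), take $K=[2^l,2^{l+1}]\times\nabla$, and let $\mathcal C$ consist of the functions $\E_p\,g(c,\Pi_n)$ with $g\ge0$ continuous in $c$. Then multiply by $\uno_{[2^l,2^{l+1})}(c)$ and sum over $l\in\mathbb Z$. For (b), take $K=[0,\infty]$, and let $\mathcal C$ consist of the continuous functions on $K$ of the form $\e^{-us}\sum_nc_ns^n$ with $u,c_n>0$. The two approximation properties are checked in the Appendix.
\end{proof}

\begin{proposition}\label{prop:tilt}
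Let $P|\alpha\sim\DP(\alpha)$, and assume that the ranked weights $p$ of $P$ lie in $\nabla^\circ$ almost surely. Let $F$ be as in Proposition~\ref{prop:series}(a), with $\E F(|\alpha|,p)=1$. Then the law of $P$ under the probability $F(|\alpha|,p)\,d\Prob$ is an MDP. If $\alpha$ has the form \eqref{eq:urn}, this law is of urn type with the same $\kappa$.
\end{proposition}

\begin{proof}
Given $(\alpha,P)$, let $\theta_1,\theta_2,\dots$ be iid from $P$, with partitions $\Pi_n$. For $H\ge0$, the expansion of $F$ and conjugacy give
\begin{align*}
\E[F(|\alpha|,p)H(P)]&=\sum_i\E[g_i(|\alpha|,\Pi_{n_i})H(P)]\\
&=\sum_i\E\Bigl[g_i(|\alpha|,\Pi_{n_i})\int H\,d\,\DP\Bigl(\alpha+\sum_{l\le n_i}\delta_{\theta_l}\Bigr)\Bigr].
\end{align*}
The weights are nonnegative, and the case $H=1$ shows that they have total mass one.
\end{proof}

This already settles the urn type question for species sampling priors.

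\begin{proposition}\label{prop:ssm}
Let $P=\sum_jp_j\delta_{\tau_j}$, where $p$ is random in $\nabla^\circ$ and, independently, the $\tau_j$ are iid from $P_0$. Then $P$ is of urn type with constant $\kappa$ if and only if the law of $p$ has an lsc density $F$ with respect to $\PD(\kappa)$ such that $F(p)\ge\eta\,p_k^{\,n}$ on $\nabla^\circ$, for some $\eta>0$ and positive integers $k,n$.
\end{proposition}

\begin{proof}
Write $\bar q_\pi=\int q_\pi\,d\,\PD(\kappa)$, with $q_\pi=1$ for the empty partition. Given $\alpha$ as in \eqref{eq:urn}, the law of the ranked weights of $\DP(\alpha)$ depends only on the partition $\pi$ generated by $Z_1,\dots,Z_N$. By conjugacy, it is the conditional law of $p\sim\PD(\kappa)$ given $\Pi_N=\pi$, which has density $q_\pi/\bar q_\pi$. An urn type prior therefore has density $F=\sum_\pi\Prob(\pi)q_\pi/\bar q_\pi$, which is lsc. The lower bound follows from $q_\pi(p)\ge p_k^N$, where $k$ is the number of blocks of $\pi$.

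Conversely, let $\pi$ have $k$ blocks, each of size $n+1$. Among $k$ distinct indices one is at least $k$, so that on $\nabla^\circ$
\[
0<q_\pi(p)=\sum_{j_1,\dots,j_k\ \mathrm{distinct}}\ \prod_{i=1}^kp_{j_i}^{n+1}\le p_k^{\,n}.
\]
Hence $F\bar q_\pi/q_\pi$ is lsc and bounded away from zero. By conjugacy, $\DP(\kappa P_0)$ tilted by $q_\pi/\bar q_\pi$ is of urn type. Tilting it again by $F\bar q_\pi/q_\pi$ gives the law of $P$, and Proposition~\ref{prop:tilt} applies.
\end{proof}

\section{Completely random measures as mixtures of gamma processes}
\label{sec:gamma}

Before normalization, the question has an answer that requires no regularity of $\rho$.

\begin{proposition}\label{prop:gamma}
The measure $\mu\sim\mathrm{CRM}(\rho)$ is a mixture of gamma processes if and only if $\rho$ is a.e.\ equal to an lsc function and there are $b>0$ and a finite measure $m$ on $[0,1]$ such that
\begin{equation}\label{eq:global}
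\varphi_{m,b}\le\rho\ \text{ a.e.}\qquad\text{and}\qquad\int_0^\infty(\rho-\varphi_{m,b})<\infty .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\mu|\alpha,\beta\sim\Ga(\alpha,\beta)$. Computing the mean measure of the jumps gives, for almost every $s$,
\[
\rho(s)=\E\Bigl[a_0s^{-1}\e^{-\beta s}+\sum_{j\ge1}\frac{\beta^{a_j}}{\Gamma(a_j)}s^{a_j-1}\e^{-\beta s}\Bigr],
\]
and the right hand side is lsc by Fatou's lemma.

We derive \eqref{eq:global} by duality. Choose $B>1$ such that the event $E=\{|\alpha|\le B,\ 1/B\le\beta\le B\}$ has positive probability. On $E$, the density of $\Ga(\alpha,\beta)$ with respect to $\Ga(\alpha,B)$ is $(\beta/B)^{|\alpha|}\e^{(B-\beta)T}\ge B^{-2B}$. Put $e_a(s)=s^{a-1}\e^{-Bs}$ and $L=-\log(B^{-2B}\Prob(E))$.

Fix a compact interval $I\subset(0,\infty)$. Let $g\ge0$ be bounded, measurable and equal to one outside $I$, with
\begin{equation}\label{eq:test}
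\int(g-1)e_a\ge0\qquad\text{for all }a\in[0,B].
\end{equation}
For $|\alpha|\le B$, the expectation of $\prod_jg(J_j)$ under $\Ga(\alpha,B)$ is
\[
\exp\Bigl\{a_0\int(g-1)e_0\Bigr\}\prod_{j\ge1}\Bigl(1+\frac{B^{a_j}}{\Gamma(a_j)}\int(g-1)e_{a_j}\Bigr)\ge1 .
\]
Consequently $\exp\{\int(g-1)\rho\}=\E\prod_jg(J_j)\ge\e^{-L}$, that is,
\begin{equation}\label{eq:dual}
\int(1-g)\rho\le L .
\end{equation}

Now consider the convex cone in $L^1(I)\times\mathbb R$
\[
\mathcal D=\Bigl\{\Bigl(\int e_a\,m(da)+f,\ \int_If+y\Bigr)\Bigr\},
\]
where $m$ ranges over the finite positive measures on $[0,B]$, $f$ over the nonnegative elements of $L^1(I)$, and $y$ over $[0,\infty)$. This cone is closed. Indeed, $\int_Ie_a$ is bounded away from zero, so along a convergent sequence the measures $m$ have bounded mass. A subsequence of them converges weakly, and then $f$ and $y$ converge too.

If $(\rho,L)\notin\mathcal D$, separation yields $w\in L^\infty(I)$ and $\lambda\in\mathbb R$ with
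\[
\int_Iwe_a\ge0\ \ (0\le a\le B),\qquad w+\lambda\ge0\text{ a.e.},\qquad\lambda\ge0,\qquad\int_Iw\rho+\lambda L<0 .
\]
These relations exclude $\lambda=0$, so we may take $\lambda=1$. Then $g=1+w\uno_I$ satisfies \eqref{eq:test} and violates \eqref{eq:dual}. Hence $(\rho,L)\in\mathcal D$.

Taking $I=[1/n,n]$, we get measures $m_n$ such that $\rho-\int e_a\,m_n(da)$ is a.e.\ nonnegative on $I$, with integral over $I$ at most $L$. Integration over $[1,2]$ shows that their masses are bounded. For a weak limit point $m$, the function $\rho-\int e_a\,m(da)$ is a.e.\ nonnegative on $(0,\infty)$, and its integral is at most $L$ by Fatou's lemma. The part of $m$ on $(1,B]$ contributes an integrable function and can be discarded. This proves \eqref{eq:global} with $b=B$.

Conversely, assume \eqref{eq:global}. Then $\int\varphi_{m,b}=\infty$, so $m\ne0$. Take an lsc version of $\rho$; replacing it with its maximum with $\varphi_{m,b}$, we may assume $\rho\ge\varphi_{m,b}$ everywhere. The function $\rho_1=\rho-\varphi_{m,b+1}$ is lsc and integrable, and
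\[
\rho_1(s)\ge|m|\min\{1,1/s\}(1-\e^{-s})\e^{-bs}\ge\tfrac12|m|\,s\,\e^{-(b+1)s}.
\]
By Proposition~\ref{prop:series}(b), applied to $\rho_1(s)\e^{(b+1)s}/s$, the function $\rho_1$ is a multiple of a countable mixture of gamma densities.

Thus $\mu$ is the sum of a $\mathrm{CRM}(\varphi_{m,b+1})$ and of a Poisson number of atoms, whose masses are gamma distributed given latent labels. By \eqref{eq:sub}, $\mu$ is conditionally a finite sum of independent processes $\mu_l\sim\Ga(\alpha_l,b_l)$. Let $\beta=\max b_l$, and draw conditionally independent Poisson processes $\xi_l$ with mean measures $(\beta-b_l)\mu_l$. Given these as well, the $\mu_l$ are independent $\Ga(\alpha_l+\xi_l,\beta)$, by gamma--Poisson conjugacy (Lo, 1982). Their sum is then a gamma process with rate $\beta$.
\end{proof}

\section{Normalized completely random measures as mixtures of Dirichlet processes}
\label{sec:norm}

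\subsection{A sufficient condition}

After normalization it is enough that \eqref{eq:global} hold near the origin, and semicontinuity is no longer needed.

\begin{proposition}\label{prop:suff}
Suppose that there are $\delta,b>0$ and a finite measure $m$ on $[0,1]$ such that
\begin{equation}\label{eq:local}
\varphi_{m,b}\le\rho\ \text{ a.e.\ on }(0,\delta)\qquad\text{and}\qquad\int_0^\delta(\rho-\varphi_{m,b})<\infty .
\end{equation}
Then $P\sim\mathrm{NormCRM}(\rho)$ is an MDP. If $m$ is a point mass of size $\kappa$ at zero, $P$ is of urn type with constant $\kappa$.
\end{proposition}

\begin{proof}
Write $\varphi=\varphi_{m,b}$. Then $\int\varphi=\infty$, $\varphi>0$ and $\int|\rho-\varphi|<\infty$. Take a finite version of $r=\rho/\varphi$ with $r\ge1$ everywhere on $(0,\delta)$.

Let $\mu^0|\alpha\sim\Ga(\alpha,b)$ as in \eqref{eq:sub}, and let $P^0$ be its normalization, with ranked weights $p^0$. Given $\alpha$, the total mass of $\mu^0$ is independent of $P^0\sim\DP(\alpha)$. Hence \eqref{eq:lr} gives $\E H(P)=\E[F(|\alpha|,p^0)H(P^0)]$ for $H\ge0$, where
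\begin{equation}\label{eq:F}
F(c,p)=C\int_0^\infty\prod_{j\ge1}r(tp_j)\,\gamma_{c,b}(t)dt .
\end{equation}
Here $C=\e^{-\int(\rho-\varphi)}$, and $\gamma_{c,b}$ is the $gamma(c,b)$ density. The product is well defined in $[0,\infty]$, since its factors are eventually at least one.

It remains to check the hypotheses of Proposition~\ref{prop:tilt}. The lower bound follows from $F(c,p)\ge C\int_0^\delta\gamma_{c,b}$. For semicontinuity, let
\[
F_R(c,p)=C\int_0^R\prod_{j\le R/\delta}\min\{r(tp_j),R\}\,\gamma_{c,b}(t)dt,\qquad R\in\mathbb N .
\]
If $t\le R$ and $j>R/\delta$, then $tp_j<\delta$ and $r(tp_j)\ge1$. Thus $F_R\le F$, and Fatou's lemma gives $F=\sup_RF_R$. Each $F_R$ is continuous on $(0,\infty)\times\nabla^\circ$, because it has finitely many bounded factors, dilations are continuous in $L^1_{\mathrm{loc}}$, and $c\mapsto\gamma_{c,b}$ is continuous in $L^1$. Therefore $F$ is lsc.
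\end{proof}

\subsection{A necessary and sufficient condition}

The duality argument of Section~\ref{sec:gamma} uses the jumps of $\mu$, whereas $P$ shows them only up to a random scale. We use instead an identity for ratios of weights.

Given $\alpha$, put $(x_0,w_0)=(0,a_0)$, and $(x_j,w_j)=(a_j,1/\Gamma(a_j))$ for each atom $j\ge1$. Define a measure on $[0,\infty)^n\times(0,\infty)$ by
\begin{equation}\label{eq:Mn}
M_n=\E\sum_{j_1,\dots,j_n}w_{j_1}\cdots w_{j_n}\,\frac{\Gamma(|\alpha|)}{\Gamma(|\alpha|-\sum_ix_{j_i})}\ \delta_{(x_{j_1},\dots,x_{j_n},|\alpha|)},
\end{equation}
where the sum is over the vectors of indices whose nonzero entries are distinct. If $P$ has infinitely many atoms almost surely, then $\alpha$ does not have finite support, so $|\alpha|>\sum_ix_{j_i}$.

\begin{proposition}\label{prop:id}
If $P\sim\mathrm{NormCRM}(\rho)$ is an MDP with parameter $\alpha$, then for each $n$ and almost every $v\in(0,\infty)^n$
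\begin{equation}\label{eq:id}
\E\prod_{i=1}^nh(Tv_i)=\int\Bigl(\prod_{i=1}^nv_i^{x_i}\Bigr)\Bigl(1+\sum_{i=1}^nv_i\Bigr)^{-c}M_n(dx,dc).
\end{equation}
In particular, for almost every $v$,
\begin{equation}\label{eq:ineq}
\E\prod_{i=1}^nh(Tv_i)\ge\E\Bigl[a_0^n\Bigl(1+\sum_{i=1}^nv_i\Bigr)^{-|\alpha|}\Bigr].
\end{equation}
\end{proposition}

\begin{proof}
For each ordered choice of $n$ distinct atoms of $P$, divide their masses by the total mass of the other atoms. We compute in two ways the mean measure of the resulting points of $(0,\infty)^n$. These points do not change when $P$ is rescaled.

First use $\mu$. By the multivariate Mecke equation (Last and Penrose, 2018, Theorem~4.4), the integral of a function $H\ge0$ against the mean measure is
\[
\E\int H(s/T)\prod_i\rho(s_i)ds_i=\int H(v)\,\E\Bigl[\prod_ih(Tv_i)\Bigr]\prod_i\frac{dv_i}{v_i}.
\]

Next condition on $\alpha$, put $c=|\alpha|$ and use $\Ga(\alpha,1)$. Set $j_i=0$ if the $i$-th chosen jump belongs to the Poisson part, and $j_i=j$ if it sits at the $j$-th atom of $\alpha$. By the Mecke equation and independence, the vector $(j_1,\dots,j_n)$ contributes
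\[
\E\int H(s/G)\prod_iw_{j_i}s_i^{x_{j_i}-1}\e^{-s_i}ds_i,\qquad G\sim gamma(c-\bar x,1),\quad \bar x=\sum_ix_{j_i}.
\]
Substitute $s=Gv$ and use
\[
\E\bigl[G^{\bar x}\e^{-G\sum v_i}\bigr]=\frac{\Gamma(c)}{\Gamma(c-\bar x)}\Bigl(1+\sum_iv_i\Bigr)^{-c}.
\]
Summing over the indices and averaging over $\alpha$ gives \eqref{eq:id}. The term $j_1=\dots=j_n=0$ gives \eqref{eq:ineq}.
\end{proof}

We can now prove the main characterization. The case $s_0=\infty$ is the self-decomposable one.

\begin{proposition}\label{prop:main}
Assume that $h(s)=s\rho(s)$ is nonincreasing on an interval $(0,s_0)$, and that either $s_0=\infty$ or $\E\e^{\lambda T}<\infty$ for some $\lambda>0$. Put $\kappa=h(0+)\in(0,\infty]$. For $P\sim\mathrm{NormCRM}(\rho)$, the following are equivalent:
\begin{enumerate}
\item $P$ is a mixture of Dirichlet processes;
\item $P$ is of urn type;
\item $\kappa<\infty$ and $\kappa-h(s)=O(s)$ as $s\to0$.
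\end{enumerate}
In this case, in every representation of $P$ the non-atomic part of $\alpha$ has mass $\kappa$ almost surely.
\end{proposition}

\begin{proof}
Under 3., we have $\kappa\e^{-bs}\le h(s)\le\kappa$ near zero for some $b>0$, so 2.\ follows from Proposition~\ref{prop:suff}. Clearly 2.\ implies 1. Assume 1.

We first identify $a_0$. The number of jumps of $\mu$ above $\e^{-y}$ is Poisson with mean $\int_{\e^{-y}}^\infty h(s)ds/s$. Divided by $y$, it tends to $\kappa$ in probability as $y\to\infty$. For $\Ga(\alpha,1)$ with $\alpha$ fixed, the corresponding limit is $a_0$. Indeed, since $1/\Gamma(a)\le2a$, the atoms of $\alpha$ contribute on average at most $\sum_{j\ge1}\min\{1,2a_j(y+1)\}=o(y)$ such jumps. These counts are monotone in $y$, and normalization shifts $y$ by a finite random amount. Both limits therefore apply to the weights of $P$. Hence $a_0=\kappa$ almost surely, and $\kappa<\infty$.

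Now let $\bar h(t)=(\log2)^{-1}\int_t^{2t}\rho(s)ds$. On $(0,s_0/2)$ this function is nonincreasing, and $\bar h\le h\le\kappa$ there. Since $\rho$ is integrable away from zero, $\bar h\le\kappa\e^{D}$ on $(0,\infty)$ for some $D>0$. Averaging \eqref{eq:ineq} over each $v_i\in(v,2v)$ with respect to $dv_i/(v_i\log2)$, we get
\begin{equation}\label{eq:avg}
\E\bigl(\bar h(Tv)/\kappa\bigr)^n\ge\E(1+2nv)^{-|\alpha|}.
\end{equation}

Take $n=\lfloor\zeta/v\rfloor$, where $\zeta=1$ if $s_0=\infty$, and otherwise $\zeta\in(0,1]$ satisfies $\zeta D<\lambda s_0/2$. The right hand side of \eqref{eq:avg} is at least $3\eta:=\E\,3^{-|\alpha|}>0$. On the left hand side, the event $\{Tv\ge s_0/2\}$ is either empty or contributes at most
\[
\e^{\zeta D/v}\,\e^{-\lambda s_0/(2v)}\,\E\e^{\lambda T},
\]
which is below $\eta$ for small $v$. Choose $t_0>0$ with $\Prob(T<t_0)\le\eta$. For small $v$, the event $\{T<t_0\}$ also contributes at most $\eta$. On the remaining event $\bar h(Tv)\le h(t_0v)$. Hence $(h(t_0v)/\kappa)^n\ge\eta$, so that $h(t_0v)\ge\kappa\,\eta^{2v/\zeta}$ for all small $v$. This is 3.
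\end{proof}

Let us apply these results to familiar priors.
\begin{enumerate}
\item[(i)] If $T$ is a generalized gamma convolution (Bondesson, 1992), then $h(s)=\int\e^{-sy}U(dy)$, where $U$ is the Thorin measure. Here $P$ is an MDP if and only if $\int(1+y)U(dy)<\infty$. This excludes the normalized generalized gamma processes with $\sigma>0$. It includes the generalized Dirichlet process of Regazzini et al.\ (2003), with $h(s)=\e^{-s}+\dots+\e^{-\gamma s}$.
\item[(ii)] The normalized beta process, with $h(s)=\kappa(1-s)^{c-1}\uno_{(0,1)}(s)$, is of urn type for all $c>0$, by Proposition~\ref{prop:suff}. Yet the beta process is not a mixture of gamma processes, by Proposition~\ref{prop:gamma}.
\item[(iii)] For $h(s)=\kappa\exp(-s^\gamma)$ with $\gamma>0$, the law of $P$ is equivalent to $\DP(\kappa P_0)$, by \eqref{eq:lr}. It is an MDP if and only if $\gamma\ge1$.
\end{enumerate}

\subsection{The role of the large jumps}

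One might expect the behavior of $\rho$ near zero to decide the question in general. It does not, and the hypothesis on the large jumps in Proposition~\ref{prop:main} cannot be dropped.

\begin{proposition}\label{prop:nonlocal}
There are two continuous L\'evy densities which agree on $(0,1]$, such that one of the normalized measures is of urn type and the other is not an MDP.
\end{proposition}

\begin{proof}
By (iii), $h(s)=\kappa\e^{-\sqrt s}$ does not give an MDP. For the other density take $h=\kappa\e^{\ell}$. Here $\ell$ is continuous, $\ell(s)=-\sqrt s$ for $s\le1$, $\ell(s)=-\log s$ for $s\ge3$, and $\ell$ is so large in between that
\[
\Lambda:=\int_0^\infty\ell(s)s^{-5/4}ds>0 .
\]
This integral converges absolutely.

Put $V(p)=\sum_jp_j^{1/4}$, which is finite for $\PD(\kappa)$-almost every $p$. Apply \eqref{eq:lr} with $\rho_0(s)=\kappa\e^{-s}/s$ and integrate out the total mass, as in \eqref{eq:F}. The ranked weights of $P$ then have density
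\[
F(p)=C\int_0^\infty t^{\kappa-1}\exp\Bigl\{\sum_j\ell(tp_j)\Bigr\}dt
\]
with respect to $\PD(\kappa)$, for a constant $C>0$. We use this formula where $V<\infty$, and set $F=\infty$ elsewhere.

Let $\nu(dt)=\frac14t^{-5/4}dt$, a probability on $(1,\infty)$. Since $\ell\le0$ on $(0,1]$,
\[
\int\ell(tp_j)\nu(dt)=\tfrac14p_j^{1/4}\int_{p_j}^\infty\ell(s)s^{-5/4}ds\ge\tfrac14\Lambda p_j^{1/4}.
\]
Moreover $t^{\kappa-1}dt\ge\nu(dt)$. Jensen's inequality and Fubini's theorem thus give
\begin{equation}\label{eq:coercive}
F(p)\ge C\e^{\Lambda V(p)/4}\ge C .
\end{equation}

Suppose now that $p^{(n)}\to p$ in $\nabla^\circ$ and that $F(p^{(n)})\le K<\infty$. By \eqref{eq:coercive} the $V(p^{(n)})$ are bounded, so $V(p)<\infty$. Also,
\[
\sum_{j>k}\bigl(p_j^{(n)}\bigr)^{1/2}\le k^{-1/4}V(p^{(n)})
\]
tends to zero as $k\to\infty$, uniformly in $n$. Hence $\sum_j\ell(tp_j^{(n)})\to\sum_j\ell(tp_j)$ for each $t$, and $F(p)\le K$ by Fatou's lemma. So $F$ is lsc, and Proposition~\ref{prop:ssm} applies.
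\end{proof}

\section{A characterization of the Dirichlet process}
\label{sec:bounded}

In hierarchical models it is common to fix the concentration $|\alpha|$ and let only the base probability $\alpha/|\alpha|$ be random. We show that this never produces a new normalized completely random measure, whatever the law of the base probability. In particular, the gamma prior on the concentration in Catalano and Del Sole (2025) could not be replaced by one with bounded support. No regularity of $\rho$ is assumed.

\begin{proposition}\label{prop:bounded}
Suppose that $P\sim\mathrm{NormCRM}(\rho)$ is an MDP whose parameter satisfies $|\alpha|\le B$ almost surely, for a constant $B$. Then $\rho(s)=\kappa s^{-1}\e^{-bs}$ a.e.\ for some $\kappa,b>0$, and $P\sim\DP(\kappa P_0)$.
\end{proposition}

\begin{proof}
The measure $M_n$ is carried by $\{\sum x_i\le c\le B\}$. In \eqref{eq:Mn} we have $\sum_{j\ge0}w_j\le2B$. Moreover, for $0<c'\le c\le B$, the ratio $\Gamma(c)/\Gamma(c')\le\Gamma(c+1)/\Gamma(c'+1)$ is bounded by a constant depending only on $B$. Therefore
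\[
D:=\liminf_{n\to\infty,\ n\text{ even}}|M_n|^{1/n}\le2B .
\]

We first prove that $h$ is completely monotone. Let $f\ne0$ be a real continuous function with compact support in $(0,\infty)$, and put
\[
h_f(t)=\int h(tv)f(v)dv,\qquad W(x,y)=\int v^x\e^{-yv}f(v)dv,\qquad\|W\|=\sup_{y\ge0}|W(0,y)|>0 .
\]
The function $h_f$ is continuous. There is a constant $C_f$ such that $|W(x,y)|\le\|W\|+C_fx$ for $x\in[0,B]$ and $y\ge0$.

Write $(1+\sum v_i)^{-c}=\E\e^{-G_c\sum v_i}$, with $G_c\sim gamma(c,1)$, and integrate \eqref{eq:id} against $\prod_if(v_i)$. The same computation with $|f|$ justifies Fubini's theorem. For even $n$ we obtain
\[
\E\,h_f(T)^n=\int\E\prod_{i=1}^nW(x_i,G_c)\,M_n(dx,dc)\le|M_n|\,\|W\|^n\,\e^{C_fB/\|W\|},
\]
where we used $\sum x_i\le B$. Taking $n$-th roots and letting $n\to\infty$ gives $|h_f(T)|\le D\|W\|$ almost surely. As $T$ has full support, $|h_f(1)|\le D\|W\|$.

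Thus $W(0,\cdot)\mapsto\int hf$ is a linear functional of norm at most $D$ on a subspace of $C_0[0,\infty)$. By the Hahn--Banach and Riesz theorems, there is a signed measure $U$ on $[0,\infty)$, of total variation at most $D$, such that
\[
h(s)=\int\e^{-sy}U(dy)\qquad\text{a.e.}
\]
With this version of $h$ both sides of \eqref{eq:id} are continuous, so the identity holds for every $v$. At $v=(1,\dots,1)$ it gives $(\sup h)^n\ge(1+n)^{-B}|M_n|$. Hence
\[
|U^+|+|U^-|\le D\le\sup h\le|U^+|,
\]
and $U$ is a positive measure. Let $\kappa>0$ be its mass.

It remains to show that $U$ is degenerate. For $n=2$, both sides of \eqref{eq:id} extend analytically to $\mathrm{Re}\,v_i>0$, and continuously to the nonzero imaginary values of the $v_i$. Taking $v_1=\im\e^z$ and $v_2=-\im\e^z$, with $z$ real, we find
\[
\E\,|h(\im T\e^z)|^2=\int\e^{z(x_1+x_2)}\e^{\im\pi(x_1-x_2)/2}M_2(dx,dc)=:\Phi(z).
\]
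The function $\Phi$ extends to an entire function with $|\Phi(z)|\le|M_2|\e^{B\max\{\mathrm{Re}\,z,0\}}$. It is bounded on the closed left half-plane, and by $\kappa^2$ on the real axis. The Phragm\'en--Lindel\"of principle, applied in each of the two remaining quadrants, shows that $\Phi$ is bounded. Hence it is constant, and letting $z\to-\infty$ gives $\Phi=\kappa^2$.

Since $|h(\im t)|\le\kappa$, it follows that $|h(\im T)|=\kappa$ almost surely. By continuity and full support, the characteristic function of $U/\kappa$ has modulus one everywhere. So $U=\kappa\delta_b$, and $b>0$ because $\rho$ is integrable at infinity.
\end{proof}

\section{The normalized Bessel random measure: an exact urn scheme}
\label{sec:bessel}

The normalized Bessel random measure of Argiento et al.\ (2015), with parameters $\omega\ge1$ and $\kappa>0$, corresponds to
\[
h(s)=\kappa\e^{-\omega s}I_0(s)=\frac\kappa\pi\int_0^\pi\e^{-s(\omega-\cos\vartheta)}d\vartheta .
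\]
This function is decreasing, and $h(s)=\kappa(1-\omega s+O(s^2))$. Expanding $I_0$ in series, as those authors do, gives
\begin{equation}\label{eq:bessel}
\rho(s)=\kappa\frac{\e^{-\omega s}}s+\kappa\sum_{l\ge1}\lambda_l\,\gamma_{2l,\omega}(s),\qquad\lambda_l=\frac1{2l}\binom{2l}lx^l,\quad x=\frac1{4\omega^2}.
\end{equation}
Let $\mathcal B(x)=2/(1+\sqrt{1-4x})$ be the generating function of the Catalan numbers. For $t>0$ (Graham et al., 1994, Section~5.4),
\[
\mathcal B(x)^t=\sum_{l\ge0}A_l(t)x^l,\qquad A_l(t)=\frac t{2l+t}\binom{2l+t}l .
\]
Differentiating the coefficients at $t=0$ gives $\sum_l\lambda_l=\log\mathcal B(x)\le\log2$.

Let $L_1,\dots,L_R$ be the points of a Poisson process on $\{1,2,\dots\}$ with intensities $\kappa\lambda_l$. With independent $\tau_j$ drawn from $P_0$, define
\[
\alpha^*=\kappa P_0+\sum_{j=1}^R2L_j\delta_{\tau_j}.
\]
Representations as an MDP are never unique, since further draws from the urn can always be added to the parameter. The second statement below shows that $\alpha^*$ has the smallest total mass, in the Laplace transform order.

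\begin{proposition}\label{prop:bessel}
Let $P$ be the normalized Bessel random measure.
\begin{enumerate}
\item $P$ is an MDP with parameter $\alpha^*$.
\item If $P$ is an MDP with parameter $\alpha$, then $\E\e^{-y|\alpha|}\le\E\e^{-y|\alpha^*|}$ for all $y>0$. In particular $\E|\alpha|\ge\E|\alpha^*|=\kappa\omega/\sqrt{\omega^2-1}$, which is infinite for $\omega=1$.
\item The number $K_n$ of distinct values in a sample of size $n$ satisfies, for $0<z<1$,
\[
\E z^{K_n}=\mathcal B(x)^{-\kappa}\sum_{i,j\ge0}A_i(\kappa z)A_j(\kappa-\kappa z)\,x^{i+j}\,\frac{(\kappa z+2i)_n}{(\kappa+2i+2j)_n},
\]
where $(t)_n=\Gamma(t+n)/\Gamma(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:bessel} and superposition, $\mu|\alpha^*\sim\Ga(\alpha^*,\omega)$ defines a $\mathrm{CRM}(\rho)$. This proves 1., and also gives $\E\e^{-\omega uT}=\E(1+u)^{-|\alpha^*|}$ for $u>0$.

For any representation, $a_0=\kappa$ by Proposition~\ref{prop:main}. Both sides of \eqref{eq:ineq} are continuous here, so we may take $v_i=u/n$ to get
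\[
\E\bigl(h(Tu/n)/\kappa\bigr)^n\ge\E(1+u)^{-|\alpha|}.
\]
By dominated convergence the left hand side tends to $\E\e^{-\omega uT}$. This is the inequality in 2., with $y=\log(1+u)$. Letting $y\to0$ compares the means, and $\E|\alpha^*|=\kappa\sum_{l\ge0}\binom{2l}lx^l=\kappa/\sqrt{1-4x}$.

For 3., take a set $S$ with $P_0(S)=z$. Then $\E z^{K_n}=\E P(S)^n$, as in Section~4 of Argiento et al.\ (2015). We have $\alpha^*(S)=\kappa z+2N_1$ and $\alpha^*(S^c)=\kappa(1-z)+2N_2$, with $N_1$ and $N_2$ independent. The generating function of $N_1$ is $\E y^{N_1}=(\mathcal B(xy)/\mathcal B(x))^{\kappa z}$, so $\Prob(N_1=i)=A_i(\kappa z)x^i\mathcal B(x)^{-\kappa z}$, and similarly for $N_2$. The formula follows because $P(S)|\alpha^*\sim beta(\alpha^*(S),\alpha^*(S^c))$.
\end{proof}

Samples from the Bessel prior can therefore be drawn with no truncation. One runs the Blackwell--MacQueen urn after adding $R$ colors, with $2L_1,\dots,2L_R$ balls. The number $R$ is Poisson with mean at most $\kappa\log2$, for every $\omega$. The third statement describes the law of $K_n$, which Argiento et al.\ (2015) evaluate by simulation, without sums over partitions.

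\section{Discussion}
\label{sec:last}

We have determined which homogeneous completely random measures with a L\'evy density are mixtures of gamma processes, which species sampling priors are of urn type, and which self-decomposable normalized measures are mixtures of Dirichlet processes. For the last class the dividing line is a Lipschitz condition on $s\rho(s)$ at the origin. This is strictly stronger than equivalence to the Dirichlet process. Several priors proposed as alternatives to the Dirichlet process satisfy it, and so differ from that process only by a hidden finite sample. By Proposition~\ref{prop:bounded}, the size of this sample must be unbounded.

We have not obtained a criterion in terms of $\rho$ for every normalized measure. Proposition~\ref{prop:nonlocal} shows that such a criterion must involve the large jumps. The simplest undecided case is that of a function $h$ which is nondecreasing near zero, with $\int_0(h(s)-h(0+))ds/s=\infty$. There \eqref{eq:local} is sufficient, and we do not know whether it is necessary.

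\bigskip
\begin{center}\textbf{APPENDIX: DETAILS ON THE UNIFORM APPROXIMATIONS}\end{center}

Here we check the standard facts used in Proposition~\ref{prop:series}.

\emph{Bernstein approximation on $\nabla$.} For $l\ge2$, the series $\sum_jp_j^l$ converges uniformly on $\nabla$. The probability that each block of $\pi$ lies within a block of $\Pi_n$ is a product of such series, one for each block with at least two elements. By M\"obius inversion, $q_\pi$ is continuous.

Let $\hat p_n\in\nabla$ be the ranked block sizes of $\Pi_n$ divided by $n$, and let $N_j$ count the draws of atom $j$. Ranking does not increase supremum distances, and draws from the non-atomic part are singletons. Hence
\[
\E_p\|\hat p_n-p\|_\infty\le\frac1n+\Bigl(\sum_j\E_p(N_j/n-p_j)^2\Bigr)^{1/2}\le\frac1n+\frac1{\sqrt n}.
\]
If $I$ is compact and $f$ is positive and continuous on $I\times\nabla$, it follows that $\E_pf(c,\hat p_n)\to f(c,p)$ uniformly. These approximants have the required form.

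\emph{Sz\'asz--Mirakyan approximation on $[0,\infty]$.} For $f$ continuous on $[0,\infty]$, let
\[
S_uf(s)=\e^{-us}\sum_{n\ge0}f(n/u)\frac{(us)^n}{n!},\qquad S_uf(\infty)=f(\infty).
\]
Then $S_u$ is a linear contraction of $C[0,\infty]$. It maps $\e^{-js}$ to $\exp\{-us(1-\e^{-j/u})\}$, which tends uniformly to $\e^{-js}$ as $u\to\infty$. Polynomials in $\e^{-s}$ are dense, so $S_uf\to f$ uniformly for every $f$. The coefficients of the series are positive when $f$ is.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Antoniak, C.~E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. \emph{Ann. Statist.} 2, 1152--1174.
\item Argiento, R., Bianchini, I. and Guglielmi, A. (2015). A priori truncation method for posterior sampling from homogeneous normalized completely random measure mixture models. arXiv:1507.04528.
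\item Bondesson, L. (1992). \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer.
\item Catalano, M. and Del Sole, C. (2025). Hierarchical random measures without tables. arXiv:2505.02653.
\item Cerquetti, A. (2007). On a Gibbs characterization of normalized generalized Gamma processes. arXiv:0707.3408.
\item Dalal, S.~R. (1978). A note on the adequacy of mixtures of Dirichlet processes. \emph{Sankhy\=a A} 40, 185--191.
\item Dalal, S.~R. and Hall, G.~J. (1980). On approximating parametric Bayes models by nonparametric Bayes models. \emph{Ann. Statist.} 8, 664--672.
\item Ferguson, T.~S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.
\item Graham, R.~L., Knuth, D.~E. and Patashnik, O. (1994). \emph{Concrete Mathematics}, 2nd ed. Addison-Wesley.
\item James, L.~F., Lijoi, A. and Pr\"unster, I. (2006). Conjugacy as a distinctive feature of the Dirichlet process. \emph{Scand. J. Statist.} 33, 105--120.
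\item Keane, M.~S. and O'Brien, G.~L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 213--219.
\item Kingman, J.~F.~C. (1975). Random discrete distributions. \emph{J. Roy. Statist. Soc. B} 37, 1--22.
\item Kingman, J.~F.~C. (1978). The representation of partition structures. \emph{J. London Math. Soc.} 18, 374--380.
\item Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Lijoi, A., Pr\"unster, I. and Walker, S.~G. (2008). Investigating nonparametric priors with Gibbs structure. \emph{Statist. Sinica} 18, 1653--1668.
\item Lo, A.~Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. \emph{Z. Wahrsch. Verw. Gebiete} 59, 55--66.
\item Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.
\item Regazzini, E., Lijoi, A. and Pr\"unster, I. (2003). Distributional results for means of normalized random measures with independent increments. \emph{Ann. Statist.} 31, 560--585.
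\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\item Teh, Y.~W., Jordan, M.~I., Beal, M.~J. and Blei, D.~M. (2006). Hierarchical Dirichlet processes. \emph{J. Amer. Statist. Assoc.} 101, 1566--1581.
\end{list}

\end{document}
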